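\documentclass[10pt,reqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}
\title{An Entropy Perspective on Stochastic Inertial Gradient Dynamics:\\ Hessian-Driven Damping under Fisher-Type Noise}
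\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth convex minimization in $\R^d$ by the stochastic inertial gradient dynamic with viscosity $\alpha/t$, $\alpha>3$, and constant implicit Hessian-driven damping $\beta>0$. Existing analyses give the rate $\cO(t^{-2})$ when $t$ times the noise level is square-integrable, which is also the condition for $\beta=0$. We show that Hessian-driven damping gains a factor $t$ in the admissible variance for the noise that arises in likelihood problems. We assume that the Hessian has a Lipschitz square root, and that the noise consists of a polynomially small isotropic part and a part with covariance $\varrho(t)^2\nabla^2f$, up to an error controlled by the optimality gap. Then the rate $\cO(t^{-2})$ holds in expectation as soon as $t\varrho(t)$ is non-increasing and $\sqrt t\,\varrho(t)$ is square-integrable. No strong convexity or growth condition is needed, and the constant is uniform over the class of problems. The power of $t$ is optimal, and no viscosity gives such a uniform bound when $\beta=0$. In contrast with the quadratic case, an upper bound on the covariance does not give it either. The proof adds the entropy of the law of the process to the Lyapunov function. A pathwise version applies to Nesterov's algorithm with Monte Carlo gradients on log-Laplace transforms of compactly supported measures: with high probability, its rate persists for $n$ iterations with batches of order $n^2\log n$ instead of $n^3$.
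\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
We wish to solve
\begin{equation}\tag{P}
\min_{x\in\R^d}f(x)
\end{equation}
from noisy gradients, under the assumption
\begin{equation}\label{H0}\tag{$\mathrm H_0$}
f\in C^2(\R^d)\text{ is convex},\qquad \nabla f\text{ is $L$-Lipschitz},\qquad \argmin(f)\neq\emptyset .
\end{equation}

\paragraph{The dynamic.}
Maulen-Soto, Fadili, Attouch and Ochs \cite{MFAO} proposed the following model for accelerated methods with stochastic gradients:
\begin{equation}\label{SDE}\tag{S-ISIHD}
\begin{cases}
dX(t)=V(t)dt,\qquad Y(t)=X(t)+\beta V(t),\\
dV(t)=-\gamma(t)V(t)dt-\nabla f(Y(t))dt+\sigma(t,Y(t))dW(t),\\
X(t_0)=X_0,\quad V(t_0)=V_0 .
\end{cases}
\end{equation}
The viscosity $\gamma(t)=\alpha/t$ corresponds to Nesterov's method \cite{SBC}. Evaluating the gradient at the extrapolated point $Y$ creates an additional friction, close to $\beta\nabla^2f(X)V$, called implicit Hessian-driven damping \cite{ALP}.

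\paragraph{The condition on the noise.}
Let $\sigma_\infty(t)$ bound the Hilbert--Schmidt norm of $\sigma(t,\cdot)$. For $\alpha>3$ and constant $\beta$, it is proved in \cite{MFAO} that
\begin{equation}\label{classical}
\int_{t_0}^{+\infty}t^2\sigma_\infty(t)^2dt<+\infty
\quad\Longrightarrow\quad
\cR(t):=\EE\big(f(X(t))-\min f+\norm{V(t)}^2\big)=\cO(t^{-2}).
\end{equation}
This condition is expensive, since a variance $t^{-3}$ means a mini-batch of size $t^3$. It is also the same for $\beta>0$ and for $\beta=0$. The companion paper \cite{MFAO2} likewise finds that the geometric damping plays no direct part in the control of the noise. We ask whether Hessian-driven damping can relax \eqref{classical} for general convex objectives.

\subsection{Motivations}
In likelihood problems, the covariance of a stochastic gradient and the Hessian of the objective are two expressions of the Fisher information. They coincide at every point for Monte Carlo gradients of an exponential family, and at the solution for a well-specified regression model. The noise is thus strong in exactly those directions where Hessian-driven damping is strong. If $\sigma\sigma^\star=\varrho(t)^2\nabla^2f$, the noise and the friction $\beta\nabla^2f$ satisfy the fluctuation--dissipation relation at the temperature
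\[
T(t)=\frac{\varrho(t)^2}{2\beta}.
\]
This suggests that the noise should contribute about $T(t)$ to the error, whereas the usual Lyapunov analysis charges about $tT(t)$.

For quadratic objectives the guess can be checked in each eigendirection \cite{FB}. For other objectives, energy passes from directions of large curvature to directions of small curvature, where it is hardly damped. We will see that this transfer can defeat the quadratic prediction. What limits it is the second law of thermodynamics: the net energy drawn from a bath at temperature $T$ is at most $T$ times the increase in entropy.

\subsection{Objectives and Contributions}
Our aim is to turn this principle into convergence rates. For the SDE we assume that $\nabla^2f=\Phi\Phi^\star$ with $\Phi$ Lipschitz, and that $\sigma$ is bounded and Lipschitz with $\sigma\sigma^\star\succeq t^{-N}I$ for some $N$, which may be large. Unless stated otherwise, $\gamma(t)=\alpha/t$ with $\alpha>3$, and $\beta>0$ is constant. We obtain the following results.
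\begin{itemize}
\item We prove an estimate for all such diffusions (Theorem~\ref{main}). In its leading term, the size of $\sigma$ is replaced by the distance from $\sigma$ to $\varrho(t)\Phi$, for an amplitude $\varrho$ of our choice.
\item For Fisher-type noise with $t\varrho(t)$ non-increasing, the condition $\int t\varrho(t)^2dt<+\infty$ gives $\cR(t)=\cO(t^{-2})$ (Corollary~\ref{fisher}). If $\varrho^2=t^{-q}$ with $1<q\le2$ and $\Phi^\star$ is a Jacobian, we get $\cR(t)=\cO(t^{-q}\log t)$. This is optimal up to the logarithm, and the usual analysis gives $t^{1-q}$. No lower bound on the curvature enters the constants.
\item Both the damping and the structure of the noise are needed. With $\beta=0$ and $\varrho^2=t^{-q}$, $1<q<3$, no viscosity gives $o(t^{-(1+q)/2})$ uniformly over one-dimensional quadratics (Theorem~\ref{nobeta}). With $\beta>0$, the uniform bound can be destroyed by \emph{lowering} the noise periodically (Proposition~\ref{engine}).
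\item For Nesterov's algorithm with Monte Carlo gradients on exponential families with bounded statistics, we prove a discrete counterpart with high probability (Theorem~\ref{algo}). It needs no non-degeneracy of the noise.
\end{itemize}
In contrast with \cite{MFAO}, our results are finite-dimensional, the rates for the SDE hold only in expectation, and we do not study convergence of the trajectory.

\subsection{Relation to prior work}
\paragraph{Stochastic inertial systems.}
Conditions of the form \eqref{classical} appear in \cite{DDPR,MFAO,MFAO2,BS} for SDEs and in \cite{AFK} for algorithms. They agree with the optimal complexity for unstructured noise \cite{Lan}. Better bounds are known when the variance is controlled by the gradient or by the optimality gap \cite{GSW,WS,IJLL}. There the gain comes from the noise being small at the solution, which we do not assume. Our Lyapunov function, before the entropy is added, is the classical one of \cite{SBC,ACPR}.

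\paragraph{Noise shaped by the Hessian.}
The closest result is due to Flammarion and Bach \cite{FB}. For a quadratic objective with Hessian $H$ and additive noise with covariance $\Sigma$, they show that the noise contributes $\tr(\Sigma H^{-1})$ to the error of Nesterov's method, with no accumulation. Optimal rates for least squares followed in \cite{DFB,VF}. For non-quadratic losses, fast statistical rates have been obtained with other algorithms, based on local quadratic models \cite{BM} or on variance reduction and strong convexity \cite{FGKS}. We do not know of an earlier extension of the estimate of \cite{FB} to the inertial dynamic itself on a class of non-quadratic, non-strongly convex objectives.

\paragraph{Thermostats and entropy.}
Matching friction to gradient noise is a standard device in sampling \cite{CFG,SZLS}, and entropy balances for momentum methods are discussed in \cite{Bal}. The Clausius inequality and its proof by time reversal belong to stochastic thermodynamics \cite{Crooks,Seifert}. We also borrow the position--velocity correlation of hypocoercivity \cite{Villani} and the integral of the maximized likelihood from universal coding \cite{Sht}. Our contribution is a Clausius inequality for the nonlinear implicit damping, with errors small enough to be combined with an accelerated Lyapunov function.

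\section{Notation and Preliminaries}
Let $\K$ be a separable Hilbert space and $W$ a cylindrical Brownian motion on $\K$. We write $\mathcal L_2(\K;\R^d)$ for the Hilbert--Schmidt operators, with norm $\norm\cdot_\HS$. Fix $M,N\ge1$. We assume
\begin{equation}\label{HP}\tag{$\mathrm H_\Phi$}
\nabla^2f=\Phi\Phi^\star\quad\text{for an $M$-Lipschitz map }\Phi:\R^d\to\mathcal L_2(\K;\R^d).
\end{equation}
Then $\norm\Phi_\HS^2=\tr\nabla^2f\le Ld$, and $\nabla^2f$ is Lipschitz. We call $\Phi$ \emph{exact} if $\Phi^\star$ is the differential of a map $\Psi:\R^d\to\K$. We set $\omega=0$ in that case and $\omega=1$ otherwise.

\begin{remark}\label{sqrt}
A $C^2$ field of positive semidefinite matrices with bounded second derivatives has a Lipschitz square root, with a constant depending only on that bound and on $d$ \cite[Theorem~5.2.3]{SV}. So \eqref{HP} holds for every convex $f\in C^4$ with bounded derivatives of orders two and four. Exact factors are given in Example~\ref{ex}.
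\end{remark}

The diffusion $\sigma:[t_0,+\infty[\times\R^d\to\mathcal L_2(\K;\R^d)$ is measurable and satisfies
\begin{equation}\label{HS}\tag{$\mathrm H_\sigma$}
\norm{\sigma(t,y)}_\HS\le\sigma_\infty(t),\qquad
\norm{\sigma(t,y)-\sigma(t,y')}_\HS\le l(t)\norm{y-y'},\qquad
\sigma\sigma^\star(t,y)\succeq t^{-N}I,
\end{equation}
with measurable $\sigma_\infty,l\le M$. We take $t_0\ge\max\{2,2\beta\}$ and initial data in $L^4$, with $\EE(\norm{X_0-x^\star}^2+\norm{V_0}^2)\le M$ for some minimizer $x^\star$. The coefficients being Lipschitz, \eqref{SDE} has a unique solution $Z=(X,V)$, whose fourth moments are locally bounded.

In the proofs we normalize $x^\star=0$ and $\min f=0$. In all statements on the SDE, $C$ and $c$ denote positive constants that depend only on $\alpha,\beta,t_0,d,L,M,N$, and on the exponents $p$ and $q$ when these are present.

We will use the following form of Hoeffding's inequality \cite[Theorem~3.5]{Pin}. If a martingale $(\mathsf M_i)$ in a Euclidean space starts at $0$ and has increments bounded by constants $b_i$, then
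\begin{equation}\label{hoeff}
\mathbb P\Big(\max_i\norm{\mathsf M_i}\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_ib_i^2}\Big).
\end{equation}

\section{Vanishing $\gamma$ and constant $\beta>0$}
Throughout this section $\gamma(t)=\alpha/t$ with $\alpha>3$, and $\beta>0$.

\subsection{Energy and entropy balances}
Define
\[
P(x,v)=\dotp{\nabla f(x+\beta v)-\nabla f(x)}{v}\ge0,\qquad
Q(t)=\EE\Big(\tfrac12\norm{\sigma(t,Y)}_\HS^2-P(X,V)\Big).
\]
The quantity $Q$ is the power injected by the noise minus the power removed by the Hessian-driven damping. Discarding $P$ leads to \eqref{classical}; we will keep the two terms together. Let
\[
\cE(t)=t^2f(X)+\tfrac12\norm{2X+tV}^2+(\alpha-3)\norm X^2,
\]
so that $t^2(f(X)+\norm V^2)+\norm X^2\le C\cE(t)$.

\begin{lemma}
Assume \eqref{H0} and \eqref{HS}. For almost every $t$,
\begin{equation}\label{energy}
\frac d{dt}\EE\cE\le(t^2-2\beta t)Q+\beta t\,\EE\norm{\sigma(t,Y)}_\HS^2-(\alpha-3)t\,\EE\norm V^2 .
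\end{equation}
Moreover, for every integer $p\ge1$ and every $t\ge t_0$,
\begin{equation}\label{moments}
\norm{\cE(t)}_{L^p}\le\norm{\cE(t_0)}_{L^p}+C\int_{t_0}^ts^2\sigma_\infty(s)^2ds .
\end{equation}
In particular, $\EE\norm{V(t)}^2\le Ct$ and $\EE\norm{X(t)}^2\le Ct^3$.
\end{lemma}
\begin{proof}
By It\^o's formula, $\cE$ has martingale part $\int t\dotp{2X+tV}{\sigma dW}$ and drift
\[
2t\big(f(X)-\dotp{X}{\nabla f(Y)}\big)-t^2P-(\alpha-3)t\norm V^2+\tfrac{t^2}2\norm\sigma_\HS^2 .
\]
Using convexity twice, we get $\dotp X{\nabla f(Y)}\ge f(Y)-\beta\dotp V{\nabla f(Y)}\ge f(X)-\beta P$. This gives \eqref{energy}. It also shows that the drift is at most $t^2\sigma_\infty^2/2$. The quadratic variation grows at a rate at most $2t^2\sigma_\infty^2\cE$, so the drift of $\cE^p$ is at most $Ct^2\sigma_\infty^2\cE^{p-1}$. Localization and H\"older's inequality give \eqref{moments}.
\end{proof}

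We bound $Q$ through the entropy of a slightly blurred copy of $Z$. Put
\begin{equation}\label{blur}
\delta(t)=t^{-N-5},\qquad \mathsf C(t)=\delta(t)^2\mathsf A,\qquad
\mathsf A=\begin{pmatrix}2I&-I\\-I&2I\end{pmatrix}.
\end{equation}
Let $\xi$ be a standard Gaussian vector of $\R^{2d}$, independent of $Z$. Let $p_t$ be the density of $Z(t)+\mathsf C(t)^{1/2}\xi$, and let $S(t)=-\int p_t\log p_t$. For a function $\varrho:[t_0,+\infty[\to[0,M]$, define the mismatch $\Delta$ by
\[
\Delta(t)^2=\EE\norm{\sigma(t,Y(t))-\varrho(t)\Phi(Y(t))}_\HS^2 .
\]

\begin{proposition}[Clausius inequality]\label{clausius}
Assume \eqref{H0}, \eqref{HP} and \eqref{HS}. Then $S$ is locally absolutely continuous and $|S(t)|\le C\log t$. There is $t_1\in[t_0,C]$ such that, for almost every $t\ge t_1$,
\begin{equation}\label{eqclausius}
Q\le\frac{\varrho^2}{2\beta}S'+\frac{\Delta^2}2+C\Big(\frac{\varrho^2}t+\varrho^2l^2+\omega\varrho\,\sigma_\infty\EE\norm V+t^{-4}\Big).
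\end{equation}
\end{proposition}
The proof is given in Appendix~\ref{appclausius}.

\subsection{Fast convergence properties}
\begin{theorem}\label{main}
Assume \eqref{H0}, \eqref{HP} and \eqref{HS}. For every locally absolutely continuous $\varrho:[t_0,+\infty[\to[0,M]$ and every $t\ge t_0$,
\begin{equation}\label{eqmain}
t^2\cR(t)\le C+C\int_{t_0}^t\Big(s^2\Delta^2+s\varrho^2+\big|(s^2\varrho^2)'\big|\log s+s^2\varrho^2l^2+\omega s^3\varrho^2\sigma_\infty^2\Big)ds .
\end{equation}
\end{theorem}
\begin{remark}
The choice $\varrho=0$ gives \eqref{classical}. The function $\varrho$ does not appear in the dynamic, so one may optimize over it. The last two terms of \eqref{eqmain} are of fourth order in the amplitude of the noise.
\end{remark}
\begin{proof}
For $t\le t_1$, use \eqref{moments}. For $t\ge t_1$, insert \eqref{eqclausius} in \eqref{energy} and use the inequalities
\[
\EE\norm\sigma_\HS^2\le2\Delta^2+C\varrho^2,\qquad
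Ct^2\omega\varrho\,\sigma_\infty\EE\norm V\le(\alpha-3)t\,\EE\norm V^2+C\omega t^3\varrho^2\sigma_\infty^2 .
\]
With $a(t)=(1-2\beta/t)\,t^2\varrho^2/(2\beta)$, we obtain
\[
\frac d{dt}\big(\EE\cE-aS\big)\le-a'S+C\big(t^2\Delta^2+t\varrho^2+t^2\varrho^2l^2+\omega t^3\varrho^2\sigma_\infty^2+t^{-2}\big).
\]
Since $|S|\le C\log t$, we have $|a'S|\le C|(t^2\varrho^2)'|\log t+Ct\varrho^2$, and
\[
|a(t)S(t)|\le Ct^2\varrho(t)^2\log t\le C+C\int_{t_0}^t\big(|(s^2\varrho^2)'|\log s+s\varrho^2\big)ds .
\]
Integration from $t_1$ to $t$ proves the claim.
\end{proof}

We say that the noise is of \emph{Fisher type} with amplitude $\varrho$ if
\begin{equation}\label{HF}\tag{$\mathrm H_F$}
\sigma(t,y)=\big(\varrho(t)\sigma_0(y),\ t^{-N/2}I\big),\qquad
\norm{\sigma_0(y)-\Phi(y)}_\HS^2\le M\big(f(y)-\min f\big),
\end{equation}
where $N\ge4$, $0\le\varrho\le M$, and $\sigma_0:\R^d\to\mathcal L_2(\K;\R^d)$ is $M$-Lipschitz and bounded by $M$. Here $W$ lives on $\K\times\R^d$, and $\Phi$ is extended by zero. Hypothesis \eqref{HS} then holds with a larger $M$. When $\sigma_0$ describes one sample, $\varrho^{-2}$ is proportional to the batch size.

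\begin{corollary}\label{fisher}
Assume \eqref{H0}, \eqref{HP} and \eqref{HF}, with $\varrho$ locally absolutely continuous. The following statements hold for all $t\ge t_0$.
\begin{enumerate}[label=(\roman*)]
\item If $t\varrho(t)$ is non-increasing and $\int_{t_0}^{+\infty}t\varrho(t)^2dt\le M$, then $\cR(t)\le Ct^{-2}$.
\item If $\varrho(t)^2=t^{-q}$ with $1<q\le2$, then $\cR(t)\le C\big(t^{-q}\log t+\omega\,t^{2-2q}\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The descent lemma and $\norm{\nabla f}^2\le2Lf$ give $f(Y)\le2f(X)+L\beta^2\norm V^2$. Hence $\Delta^2\le C\varrho^2\cR+Ct^{-4}$. We can take $l=M\varrho$ and $\sigma_\infty^2=C(\varrho^2+t^{-4})$. In both cases $\int\varrho^2\le C$ and $t\varrho^2\le C$. So \eqref{eqmain} and Gr\"onwall's lemma, applied to $t^2\cR(t)$, yield
\[
t^2\cR(t)\le C+C\int_{t_0}^t\big(s\varrho^2+|(s^2\varrho^2)'|\log s+\omega s^3\varrho^4\big)ds .
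\]
In case (i), $s^3\varrho^4\le Cs\varrho^2$. Since $s^2\varrho^2$ is non-increasing, integration by parts gives $\int|(s^2\varrho^2)'|\log s\le C+\int s\varrho^2$. The right-hand side is therefore bounded. In case (ii), it is at most $C(t^{2-q}\log t+\omega t^{4-2q})$ if $q<2$, and at most $C\log t$ if $q=2$.
\end{proof}

\begin{remark}[Optimality of the exponent]
Take $d=1$, $f(x)=x^2/2$, $\sigma_0=\Phi=1$ and $\varrho^2=t^{-q}$. The variance of $X(t)$ is at least $\int_{t_0}^tk(t,s)^2s^{-q}ds$, where $k(\cdot,s)$ solves the noiseless equation with position $0$ and velocity $1$ at time $s$. That equation has bounded coefficients, so $k(t,s)\ge(t-s)/2$ for $0\le t-s\le c$. Thus $\EE f(X(t))\ge ct^{-q}$ for $t\ge t_0+1$. In particular, the rate $\cO(t^{-2})$ fails for every $q<2$.
\end{remark}

\begin{example}[Likelihood problems]\label{ex}
Let a covariate $a$ have law $\mu$, and let a label $b$ range over a finite set. Consider the model $\pi_x(b|a)\propto\exp\dotp x{\chi(a,b)}$, with $\norm\chi\le R$. This includes logistic and softmax regression. Suppose that the data follow $\pi_{x^\star}$, and let $f$ be the expected negative log-likelihood. Write $g_x=\nabla_x\log\pi_x$, so that $\norm{g_x}\le2R$. Take $\K=L^2(\mu\otimes\text{counting measure})$ and identify operators $\K\to\R^d$ with their kernels. Set
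\[
\Phi(x)=g_x\sqrt{\pi_x},\qquad \sigma_0(x)=\big(g_x+\nabla f(x)\big)\sqrt{\pi_{x^\star}} .
\]
Then $\Phi\Phi^\star=\nabla^2f$, and $\Phi$ is exact with $\Psi(x)=2\sqrt{\pi_x}$. The matrix $\sigma_0\sigma_0^\star$ is the covariance of the one-sample gradient $-g_x$. Both maps are bounded and Lipschitz, because $g_x$ and its derivative are bounded. The squared Hellinger distance is at most the Kullback--Leibler divergence, which here equals $f(x)-\min f$. Therefore
\[
\norm{\sigma_0(x)-\Phi(x)}_\HS\le2R\norm{\sqrt{\pi_x}-\sqrt{\pi_{x^\star}}}_\K+\norm{\nabla f(x)}\le4R\sqrt{f(x)-\min f}.
\]
So Corollary~\ref{fisher} applies with $\omega=0$ to the mini-batch covariance, completed by the isotropic term of \eqref{HF}. Its constants do not depend on $\mu$, however ill-conditioned the design is. The same $\Psi$ works for the objectives of Section~\ref{secalgo}, for which $\sigma_0=\Phi$.
\end{example}

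\subsection{Noise dominated by the Hessian}
For quadratic objectives with additive noise, decreasing the covariance can only decrease the error. One might thus expect Corollary~\ref{fisher} to need only an upper bound on the amplitude. This is false, because an oscillating temperature drives a heat engine.

\begin{proposition}\label{engine}
Let $2<q<9/4$. There are functions $f_n$ on $\R^2$ satisfying \eqref{H0} and \eqref{HP} with constants independent of $n$, and measurable amplitudes $0\le\varrho_n(t)\le t^{-q/2}$, with the following property. For the noise \eqref{HF} with $\sigma_0=\Phi$ and amplitude $\varrho_n$, the solution started at rest at the minimizer satisfies, for large $n$,
\[
\max_{n\le t\le2n}t^2\cR(t)\ge c\,n^{9/2-2q}.
\]
\end{proposition}
The right-hand side tends to infinity. With the larger amplitude $t^{-q/2}$, Corollary~\ref{fisher}(i) bounds $t^2\cR(t)$ uniformly in $t$ and $n$.

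\begin{proof}
\emph{Construction.} Let $\varphi$ be a smooth even convex function, constant near $0$, with $\varphi(r)=|r|$ for $|r|\ge1/2$. Put $F(z)=\varphi(\norm{(z_1,1+z_2)})-1-z_2$. This function is smooth and convex, and its derivatives are bounded. It satisfies $F(z)\ge\norm{(z_1,1+z_2)}-1-z_2\ge0$, with equality in the first inequality near $0$. As $z\to0$, we thus have $\partial_{12}F=\cO(|z_1|)$ and, up to factors $1+\cO(\norm z)$,
\begin{equation}\label{taylor}
F\simeq\tfrac12z_1^2,\qquad\partial_1F\simeq z_1,\qquad\partial_2F\simeq-\tfrac12z_1^2,\qquad\partial_{11}F\simeq1 .
\end{equation}
Let $\lambda=n^{-1/2}$ and define
\[
U(x)=\lambda^2F(x/\sqrt\lambda),\qquad f_n(x)=U(x)+\tfrac12\lambda^2x_2^2,\qquad
\varrho_n(t)^2=\tfrac1{10}n^{-q}(1+\cos\lambda t)\mathbf 1_{[n,2n]}(t).
\]
Then $\varrho_n^2\le t^{-q}$. The Hessian of $f_n$ is $\cO(\lambda)$ and its fourth derivatives are $\cO(1)$. By Remark~\ref{sqrt}, $\Phi=(\nabla^2f_n)^{1/2}$ is Lipschitz uniformly in $n$.

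\emph{Localization.} Let $\varepsilon=n^{(2-q)/4}$, so that $\sqrt\lambda\le\varepsilon\to0$. Estimate \eqref{moments} gives $\cR(n)\le Cn^{-2}$ and, for $t\in[n,2n]$ and every $p$,
\[
\big\|f_n(X)+\norm V^2\big\|_{L^p}\le Cn^{1/2-q}=C\lambda^3\varepsilon^4 .
\]
The event $\{f_n(X)+\norm V^2>\lambda^3\varepsilon^2\}$ therefore has probability smaller than any power of $1/n$. By \eqref{moments} and the Cauchy--Schwarz inequality, its contribution to each expectation below is that small too.

Outside this event, $\norm V\le\lambda^{3/2}\varepsilon$, and $z=x/\sqrt\lambda$ is $\cO(\varepsilon)$ for $x\in[X,Y]$. With $k=\frac12V_1^2+U(X)$, we deduce from \eqref{taylor} that
\begin{gather*}
\lambda X_1^2=2k-V_1^2+\cO(\varepsilon k),\qquad X_1V_1=\cO(k/\sqrt\lambda),\qquad V_2\,\partial_2U(X)=\cO(\lambda\varepsilon k),\\
V_1\big(\partial_1U(Y)-\partial_1U(X)\big)=\beta\lambda V_1^2+\cO(\lambda\varepsilon k),\qquad\partial_{11}U(Y)=\lambda+\cO(\lambda\varepsilon),\\
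X_1\partial_1U(Y)=\lambda X_1^2+\cO(\varepsilon k),\qquad-2\sqrt\lambda\,\partial_2U(Y)=\lambda X_1^2+\cO(\varepsilon k).
\end{gather*}
Set $a=\EE k$, $b=\EE V_1^2$, $u=\EE(X_1V_1)$, $m=\EE X_2$ and $r=\varepsilon(a+n^{-q})$. It\^o's formula gives, on $[n,2n]$,
\begin{gather}
a'=-\beta\lambda b+\tfrac\lambda2\varrho_n^2+\cO(\lambda r),\qquad u'=2b-2a+\cO(r),\qquad\lambda u=\cO(r),\label{stiff}\\
m''+\Big(\frac\alpha t+\beta\lambda^2\Big)m'+\lambda^2m=\frac{2a-b+\cO(r)}{2\sqrt\lambda}.\label{soft}
\end{gather}

\emph{Resonance.} The function $\tilde a=a+\beta\lambda u/2=a+\cO(r)$ satisfies
\begin{equation}\label{relax}
\tilde a'=-\beta\lambda\tilde a+\tfrac\lambda2\varrho_n^2+\cO(\lambda r).
\end{equation}
For large $n$ it follows that $a(t)\le Cn^{-2}e^{-\beta\lambda(t-n)/2}+Cn^{-q}$. Hence $\int_n^{2n}r=o(n^{1-q})$, and $u=\cO(n^{-3/2})$.

Write $\hat g=\int_n^{2n}g(t)e^{-i\lambda t}dt$, and note that $\widehat{\varrho_n^2}\sim n^{1-q}/20$. Integrating \eqref{relax} by parts gives $(\beta+i)\hat a\sim n^{1-q}/40$. In the same way, the last two relations in \eqref{stiff} give $\hat b=\hat a+o(n^{1-q})$. So the transform of the right-hand side of \eqref{soft} has modulus at least $cn^{5/4-q}$.

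On the left-hand side, $(m''+\lambda^2m)e^{-i\lambda t}$ is the derivative of $(m'+i\lambda m)e^{-i\lambda t}$, and the friction coefficient is $\cO(1/n)$. That transform is thus at most $C\max(|m'|+\lambda|m|)\le C\max\sqrt{\cR}$ in modulus. We conclude that $\max_{[n,2n]}\cR\ge cn^{5/2-2q}$.
\end{proof}

\section{General $\gamma$ and $\beta=0$}
We now show that no tuning of the viscosity can replace the Hessian-driven damping. For $0<\mu\le1$, let $X_\mu$ solve \eqref{SDE} in dimension one with $f_\mu(x)=\mu x^2/2$, $X_0=1$, $V_0=0$, and the noise \eqref{HF} with $\sigma_0=\Phi=\sqrt\mu$ and $\varrho^2=t^{-q}$.

\begin{theorem}\label{nobeta}
Let $1<q<3$ and $\beta=0$. For every continuous $\gamma:[t_0,+\infty[\to\R_+$,
\[
\limsup_{t\to+\infty}\ t^{(1+q)/2}\sup_{0<\mu\le1}\EE f_\mu(X_\mu(t))>0 .
\]
\end{theorem}
\begin{remark}
For $\beta>0$ and $\gamma=\alpha/t$, Corollary~\ref{fisher} bounds the same supremum by $Ct^{-\min\{q,2\}}\log t$. Since $\min\{q,2\}>(1+q)/2$, the gain is a power of $t$ for every $q\in]1,3[$.
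\end{remark}
\begin{proof}
Put $p=(1+q)/2$, and suppose that the supremum is $o(t^{-p})$. Let $\ell=\ell(t)=t^{p-1}\le t$. We claim that $\int_t^{t+\ell}\gamma\ge1$ for all large $t$.

Suppose that this fails at $t$. Take $\mu=1$, and let $(\bar X,\bar V)$ solve the equation from $(0,0)$ at time $t$. By linearity and independence, $\EE X_1^2\ge\EE\bar X^2$. The function $k=\EE(\bar X^2+\bar V^2)$ satisfies $k'=-2\gamma\EE\bar V^2+\norm\sigma_\HS^2$. Therefore $c(s-t)t^{-q}\le k(s)\le2\ell t^{-q}$ on $[t,t+\ell]$. We also have
\[
(\EE\bar X\bar V)'=k-2\EE\bar X^2-\gamma\,\EE\bar X\bar V,\qquad|\EE\bar X\bar V|\le k/2 .
\]
It follows that $2\int_t^{t+\ell}\EE\bar X^2\ge\int_t^{t+\ell}k-\max k\ge c\ell^2t^{-q}$ if $t$ is large. So $\EE f_1(X_1)\ge c\ell t^{-q}=ct^{-p}$ somewhere in $[t,2t]$. This is impossible for large $t$, which proves the claim.

Let $\Gamma(t)=\int_t^{+\infty}\exp(-\int_t^s\gamma)ds$. Split this integral at the successive images of $t$ under $s\mapsto s+\ell(s)$. The length of the intervals at most doubles at each step, so $\Gamma(t)\le\sum_{j\ge0}(2/e)^j\ell(t)\le4\ell(t)$ for large $t$.

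The mean $x=\EE X_\mu$ solves $\ddot x+\gamma\dot x+\mu x=0$, and $|x|\le1$ because its energy is non-increasing. Integrating twice gives $1-x(t)\le\mu\int_{t_0}^t\Gamma\le5\mu t^p$ for large $t$. With $\mu=t^{-p}/10$ we get $x(t)\ge1/2$ and $\EE f_\mu(X_\mu(t))\ge t^{-p}/80$, a contradiction.
\end{proof}

\section{Nesterov's algorithm with Monte Carlo gradients}\label{secalgo}
Let $\nu$ be a nonzero finite positive measure supported in the ball of $\R^d$ of radius $R$ centered at $0$, and let
\begin{equation}\label{loglaplace}
f(x)=\log\int e^{\dotp xa}\nu(da),\qquad \pi_x(da)=e^{\dotp xa-f(x)}\nu(da).
\end{equation}
This covers log-sum-exp objectives and maximum likelihood in exponential families with bounded statistics, a standard use of stochastic gradients \cite{AFM}. The mean of $\pi_x$ is $\nabla f(x)$, and its covariance is $\nabla^2f(x)\preceq R^2I$.

Fix $\alpha>3$ and $k_0=\lceil2\alpha^2/(\alpha-3)\rceil$. Starting from a deterministic point $x_{k_0-1}=x_{k_0}$, we iterate
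\begin{equation}\label{NAG}\tag{S-NAG}
y_k=x_k+\Big(1-\frac\alpha k\Big)(x_k-x_{k-1}),\qquad x_{k+1}=y_k-hG_k,\qquad k\ge k_0,
\end{equation}
where $G_k$ is the mean of $m$ fresh independent samples from $\pi_{y_k}$. In this section and in Lemma~\ref{fluct}, the constants $C$ and $c$ depend only on $\alpha$.

\begin{theorem}\label{algo}
Suppose that the function \eqref{loglaplace} has a minimizer within distance $D>0$ of $x_{k_0}$. Let $n\ge k_0$ and $\eta\in]0,1[$. If
\[
0<h\le\frac c{R^2}\qquad\text{and}\qquad m\ge\frac{hn^2}{D^2}\,(d+RD)\log\frac{mn}\eta ,
\]
then, with probability at least $1-\eta$,
\[
f(x_k)-\min f\le\frac{CD^2}{hk^2}\qquad\text{for all }k_0\le k\le n .
\]
\end{theorem}
\begin{remark}
The usual estimate \cite[Theorem~4.1]{AFK} has a noise term of order $hnR^2/m$. For $h=c/R^2$, it requires $m$ of order $n^3/(RD)^2$. Theorem~\ref{algo} replaces one factor $n$ by $(d+RD)\log(mn/\eta)$. For fixed $d$, $R$ and $D$, accuracy $\varepsilon$ is thus reached in $\cO(\varepsilon^{-1/2})$ iterations with $\cO(\varepsilon^{-3/2}\log\frac1{\varepsilon\eta})$ samples, instead of $\cO(\varepsilon^{-2})$.
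\end{remark}

\begin{proof}
Replacing $\nu$ by $\pi_{x^\star}$, we may assume that $x^\star=0$ and $f(0)=0$. Let $\cF_k$ be generated by the samples drawn before step $k$. Write
\begin{gather*}
\kappa=hR^2\le\tfrac12,\qquad\cA=D^2/h,\qquad\ell=\log(mn/\eta),\qquad\theta_k=1-\alpha/k,\\
u_k=x_k-x_{k-1},\qquad e_k=G_k-\nabla f(y_k).
\end{gather*}
Then $u_{k+1}=\theta_ku_k-hG_k$, and the assumption on $m$ reads
\begin{equation}\label{batch}
n^2(d+RD)\ell/m\le\cA .
\end{equation}
The energy and the discrete analogue of $Q$ are
\[
H_k=f(x_k)+\frac{\norm{u_k}^2}{2h},\qquad
Q_k=f(x_{k+1})-f(x_k)+\frac{\norm{u_{k+1}}^2-\theta_k^2\norm{u_k}^2}{2h}.
\]
Let $B_k=f(y_k)-f(x_k)$ and $\tilde B_k=f(x_k+u_k)-f(x_k)$. Since $\norm{\nabla f}^2\le2R^2f$, the derivative of $r\mapsto f(x_k+ru_k)$ is bounded by $C\sqrt\kappa H_k$ on $[0,1]$. Hence
\begin{equation}\label{B}
|B_k|+|\tilde B_k|+k|\tilde B_k-B_k|\le C\sqrt\kappa\,H_k .
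\end{equation}

\emph{Step 1: Lyapunov inequality.} Let $\lambda=(\alpha+1)/2$ and $\mu=(\alpha-3)/2$, so that $\mu=\lambda-2=\alpha-1-\lambda$. The quantity $I_k=(k-1)\dotp{x_{k-1}}{u_k}+\frac{\alpha-1}2\norm{x_{k-1}}^2$ satisfies
\[
I_{k+1}-I_k=(k-\lambda)\norm{u_k}^2-hk\dotp{x_k}{G_k}.
\]
Define
\[
\cE_k=(k-1)^2H_k+\frac\lambda hI_k=(k-1)^2f(x_k)+\frac{\norm{(k-1)u_k+\lambda x_{k-1}}^2+\lambda\mu\norm{x_{k-1}}^2}{2h}.
\]
Then $k^2H_k\le C\cE_k$ and $\cE_{k_0}\le C\cA$. From $H_{k+1}-H_k=Q_k-(1-\theta_k^2)\norm{u_k}^2/(2h)$ we get
\[
\cE_{k+1}-\cE_k\le k^2Q_k+2kf(x_k)-\Big(\mu k-\frac{\alpha^2}2\Big)\frac{\norm{u_k}^2}h-\lambda k\dotp{x_k}{G_k}.
\]
Put $J_k=f(y_k)-f(y_k-x_k)-\dotp{x_k}{G_k}$. We have $\alpha^2\le\mu k$ and $f(y_k-x_k)\le\kappa H_k$. Together with \eqref{B}, this gives
\begin{equation}\label{dlyap}
\cE_{k+1}-\cE_k\le k^2Q_k+\lambda kJ_k-(\mu-C\sqrt\kappa)kH_k .
\end{equation}

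\emph{Step 2: two estimates of $Q_k$.} Let $b_k=f(x_k)-f(y_k)+\dotp{\nabla f(y_k)}{y_k-x_k}\ge0$ and $P_k=b_k+\frac h8\norm{G_k}^2$. The descent lemma at $y_k$ and $\kappa\le1/2$ give
\begin{equation}\label{Qa}
Q_k\le-b_k-\theta_k\dotp{u_k}{e_k}-\tfrac h4\norm{G_k}^2+h\dotp{e_k}{G_k}\le-P_k-\theta_k\dotp{u_k}{e_k}+2h\norm{e_k}^2 .
\end{equation}
For the second estimate, let $\bar y_k=x_k-u_{k+1}$, which is an extrapolated point for the sequence read backwards in time. Set
\begin{equation}\label{Lambda}
\Lambda_k=m\big(\dotp{\bar y_k-y_k}{G_k}-f(\bar y_k)+f(y_k)\big).
\end{equation}
Since $h\dotp{\bar y_k-y_k}{G_k}=\norm{u_{k+1}}^2-\theta_k^2\norm{u_k}^2$, we have the identity
\begin{equation}\label{Qb}
2Q_k=\Lambda_k/m+\tilde B_{k+1}-B_k-\tau_k ,
\end{equation}
where $\tau_k=f(x_k+2u)-3f(x_k+u)+3f(x_k)-f(x_k-u)$ is a third difference with increment $u=u_{k+1}$.

The third derivative of $f$ is the third central moment of $\pi_x$, so
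\[
|\nabla^3f(x)[v,u,u]|\le2R\norm v\dotp{\nabla^2f(x)u}u .
\]
As in \cite{Bach}, this implies $\nabla^2f(x+v)\preceq e^{2R\norm v}\nabla^2f(x)$. If $R\norm{u_k}\le1$, then $R\norm{u_{k+1}}\le2$, and all the Hessians involved in $\tau_k$ and $b_k$ are comparable with $\nabla^2f(y_k)$. Using $u_{k+1}=(y_k-x_k)-hG_k$, we obtain
\begin{equation}\label{tau}
|\tau_k|\le CR\norm{u_{k+1}}\dotp{\nabla^2f(y_k)u_{k+1}}{u_{k+1}}\le CR\norm{u_{k+1}}P_k\qquad\text{if }R\norm{u_k}\le1 .
\end{equation}

\emph{Step 3: the good event.} Let $K,K'\ge1$ be constants to be chosen; the constants $C$ below do not depend on them. Set $\epsilon_j=\min\{1,K'RD/j\}$. With probability at least $1-\eta$, the following hold for all $k_0\le i\le k\le n$:
\begin{gather}
\sum_{j=i}^k\Lambda_j\le Cd\ell,\qquad\sum_{j=k_0}^kjJ_j\le\frac{Cn\ell}m,\qquad\norm{e_k}^2\le\frac{CR^2\ell}m,\label{good1}\\
\Big|\sum_{j=k_0}^kj^2\epsilon_j\theta_j\dotp{u_j}{e_j}\mathbf 1_{\{\cE_j\le K\cA\}}\Big|\le C\sqrt{KK'\kappa}\,\cA .\label{good2}
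\end{gather}
We check that each of these four bounds fails with probability at most $\eta/4$. The first follows from Lemma~\ref{fluct}, Markov's inequality and a union bound. For the second, convexity gives, for $r\in[0,1]$,
\[
\log\EE(e^{mrJ_j}\mid\cF_j)=m\big(f(y_j-rx_j)-(1-r)f(y_j)-rf(y_j-x_j)\big)\le0 .
\]
We take $r=j/n$ and apply the maximal inequality for non-negative supermartingales. The third follows from \eqref{hoeff} and a union bound.

For the fourth, note that $\norm{u_j}\le C\sqrt KD/j$ when $\cE_j\le K\cA$. Revealing the samples one at a time, we can apply \eqref{hoeff} with a sum of squared increment bounds at most
\[
\frac{CKR^2D^2}m\sum_{j\le n}j^2\epsilon_j\le\frac{CKK'R^3D^3n^2}m\le\frac{CKK'\kappa\cA^2}\ell .
\]
The last step uses \eqref{batch} and $R^2D^2=\kappa\cA$.

\emph{Step 4: induction.} On the good event, suppose that $\cE_j\le K\cA$ for $k_0\le j\le k$, where $k<n$. For these $j$ we have $\norm{u_j}+h\norm{\nabla f(y_j)}\le C\sqrt{hH_j}$, and $h\norm{e_j}\le CD/n$ by \eqref{batch} and \eqref{good1}. Therefore
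\[
\norm{u_j}+\norm{u_{j+1}}\le C\sqrt KD/j .
\]
Take for $K'$ a large multiple of $\sqrt K$. Then $\epsilon_j<1$ implies $R\norm{u_j}\le1$ and, by \eqref{tau}, $|\tau_j|\le\epsilon_jP_j$. We apply \eqref{Qa} to $\epsilon_jQ_j$ and \eqref{Qb} to $(1-\epsilon_j)Q_j$. With $w_j=j^2(1-\epsilon_j)=j(j-K'RD)_+$, this gives
\[
j^2Q_j\le\frac{w_j}2\Big(\frac{\Lambda_j}m+\tilde B_{j+1}-B_j\Big)+j^2\epsilon_j\big(2h\norm{e_j}^2-\theta_j\dotp{u_j}{e_j}\big).
\]
The weights satisfy $0\le w_j-w_{j-1}\le2j$, and $B_{k_0}=0$. Summation by parts, together with \eqref{batch}, \eqref{B} and \eqref{good1}, yields the following bounds for sums over $k_0\le j\le k$:
\begin{gather*}
\sum\frac{w_j\Lambda_j}m\le C\cA,\qquad\sum j^2\epsilon_jh\norm{e_j}^2\le CK'\kappa\cA,\\
\sum w_j(\tilde B_{j+1}-B_j)\le C\sqrt\kappa\Big(\cE_{k+1}+\sum jH_j\Big).
\end{gather*}
Summing \eqref{dlyap} and using \eqref{good1} and \eqref{good2}, we find a constant $C_0\ge1$, depending only on $\alpha$, such that $\cE_{k_0}\le C_0\cA$ and
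\[
(1-C_0\sqrt\kappa)\cE_{k+1}+(\mu-C_0\sqrt\kappa)\sum jH_j\le C_0\big(1+K'\kappa+\sqrt{KK'\kappa}\big)\cA .
\]
Choose $K=4C_0$, which fixes $K'$. Then choose $c$ so small that $\kappa\le c$ implies $C_0\sqrt\kappa\le\min\{1/2,\mu\}$ and $K'\kappa+\sqrt{KK'\kappa}\le1$. We get $\cE_{k+1}\le K\cA$. By induction, $k^2H_k\le C\cA$ for all $k_0\le k\le n$.
\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Stochastic results}
The first lemma controls the entropy produced by a state-dependent diffusion, using only differences of its coefficient.

\begin{lemma}\label{replica}
Let $U$ be a square-integrable random vector in a Euclidean space, let $\xi$ be an independent standard Gaussian vector, and let $p$ be the density of $U+\xi$. Let $g$ be a bounded random vector that is a function of $U$, and put $\phi=\EE(\dotp g\xi\mid U+\xi)$. If $(g',\xi')$ is a conditionally independent copy of $(g,\xi)$ given $U+\xi$, then
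\[
-\EE\dotp{g}{\nabla^2\log p(U+\xi)\,g}\ge\EE\phi^2-\EE\dotp{g-g'}{\xi'}^2 .
\]
\end{lemma}
\begin{proof}
Conditionally on $U+\xi$, let $\bar g$ be the mean of $g$, let $\Sigma$ be the covariance matrix of $\xi$, and let $k$ be the covariance of $\dotp g\xi$ with $\xi$. Differentiating the Gaussian kernel gives $\nabla^2\log p=\Sigma-I$ and $\nabla\phi=\bar g-k$. Gaussian integration by parts in $\xi$ yields
\[
\EE\phi^2=\EE(\dotp g\xi\phi)=\EE\dotp g{\nabla\phi}=\EE\norm{\bar g}^2-\EE\dotp gk .
\]
The second moment of $\dotp{g-g'}{\xi'}$ is at least its expected variance given $(U,\xi)$. Since $\EE\dotp g\xi^2=\EE\norm g^2$, we get
\begin{align*}
\EE\dotp{g-g'}{\xi'}^2&\ge\EE\dotp g{\Sigma g}-2\EE\dotp gk+\EE\norm g^2-\EE\phi^2\\
&=\EE\dotp g{\Sigma g}+\EE\phi^2+\EE\norm g^2-2\EE\norm{\bar g}^2\ \ge\ \EE\dotp g{(\Sigma-I)g}+\EE\phi^2 .\qedhere
\end{align*}
\end{proof}

The second lemma is the pathwise substitute for the bound $|S|\le C\log t$.

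\begin{lemma}\label{fluct}
Consider \eqref{NAG} with $hR^2\le1$, and let $\Lambda_j$ be given by \eqref{Lambda}. For $k_0\le i\le k\le n$,
\[
\EE\Big(\exp\sum_{j=i}^k\Lambda_j\ \Big|\ \cF_i\Big)\le(mn)^{Cd}.
\]
\end{lemma}
\begin{proof}
Fix $(x_i,u_i)$, and let $\mathbf a$ denote all the samples drawn at steps $i,\dots,k$. Their density with respect to the product measure $\nu^\otimes$ is $\exp(m\sum_j(\dotp{y_j}{G_j}-f(y_j)))$.

Given $\mathbf a$ and any $z\in\R^{2d}$, run the recursion backwards from $(x_{k+1},u_{k+1})=z$, through $x_j=x_{j+1}-u_{j+1}$ and $u_j=(u_{j+1}+hG_j)/\theta_j$. Let $\bar y_j^z=x_{j+1}-2u_{j+1}$ be the resulting points, and put
\[
\Pi_z(\mathbf a)=\exp\Big(m\sum_{j=i}^k\big(\dotp{\bar y_j^z}{G_j}-f(\bar y_j^z)\big)\Big).
\]
The point $\bar y_j^z$ depends only on $z$ and on the samples of steps $j+1,\dots,k$. Integrating over the samples of steps $i,i+1,\dots,k$, in this order, gives $\int\Pi_z\,d\nu^\otimes=1$. If $z(\mathbf a)$ is the actual value of $(x_{k+1},u_{k+1})$, the expectation in the statement equals $\int\Pi_{z(\mathbf a)}(\mathbf a)\,d\nu^\otimes$.

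Since $k_0\ge2\alpha$, we have $\prod_j\theta_j^{-1}\le n^{2\alpha}$. So $z\mapsto\bar y_j^z$ is $4n^{2\alpha+1}$-Lipschitz, and $z\mapsto\log\Pi_z(\mathbf a)$ is Lipschitz with constant $\mathsf L=8mRn^{2\alpha+2}$. Since $\norm{G_j}\le R$, the point $z(\mathbf a)$ stays in a fixed ball of radius $2n^2hR$. This ball has a $1/\mathsf L$-net $\mathcal N$ with at most $(1+32mn^{2\alpha+4})^{2d}$ points. Then $\Pi_{z(\mathbf a)}(\mathbf a)\le e\sum_{z\in\mathcal N}\Pi_z(\mathbf a)$, and integration proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{clausius}}\label{appclausius}
Write \eqref{SDE} as $dZ=B(t,Z)dt+\sum_jG_j(t,Z)dW_j$, where
\[
B(t,x,v)=\Big(v,-\frac\alpha tv-\nabla f(x+\beta v)\Big),\qquad G_j(t,x,v)=\big(0,\sigma(t,x+\beta v)\mathsf e_j\big),
\]
and $(\mathsf e_j)$ is an orthonormal basis of $\K$. With the notation \eqref{blur}, set $\zeta=\mathsf C^{1/2}\xi$, $\tilde Z=(\tilde X,\tilde V)=Z+\zeta$ and $\tilde Y=\tilde X+\beta\tilde V$. Let $\psi=(\psi_x,\psi_v)=\nabla\log p_t$, always evaluated at $\tilde Z$. Differentiating the Gaussian kernel gives
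\begin{equation}\label{tweedie}
\EE(\zeta\mid\tilde Z)=-\mathsf C\psi .
\end{equation}

\emph{Step 1: size and derivative of $S$.} The entropy of $\tilde Z$ is at least that of $\zeta$. It is at most that of an isotropic Gaussian vector with the same second moment, and this moment is at most $Ct^3$. Hence $|S|\le C\log t$.

Let $\varphi_t$ be the density of $\zeta$, so that $p_t(z)=\EE\varphi_t(z-Z(t))$. By Jensen's inequality, $|\log p_t(z)|$ grows at most quadratically in $z$, locally uniformly in $t$. The same is true of $\EE(\norm\xi^2\mid\tilde Z=z)$, since $\EE(e^{\norm\xi^2/2}\mid\tilde Z=z)=\varphi_t(0)/p_t(z)$. So $\psi$ and $\nabla\psi$ grow at most polynomially, which justifies the integrations by parts here and in Lemma~\ref{replica}.

By It\^o's formula, $t\mapsto p_t(z)$ is locally absolutely continuous, and $\int(1+\norm z^2)|\partial_tp_t|\,dz$ is locally bounded because $Z$ has locally bounded third moments. By Fubini's theorem, $S$ is locally absolutely continuous and $S'=-\int\partial_tp_t\log p_t$. Integrating by parts in $z$, we obtain $S'=S_1+S_2$, with
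\[
S_1=-\EE\dotp{B(t,Z)}\psi+\tfrac12\EE\dotp{\mathsf C'\psi}\psi,\qquad
S_2=-\tfrac12\sum_j\EE\dotp{G_j(t,Z)}{\nabla\psi\,G_j(t,Z)} .
\]

\emph{Step 2: the drift.} Let $\mathsf J$ be the Jacobian of $B(t,\cdot)$ at $\tilde Z$. Since $\nabla^2f$ is Lipschitz,
\[
B(t,Z)=B(t,\tilde Z)-\mathsf J\zeta+(0,r),\qquad\norm r\le C\norm\zeta^2 .
\]
We have $-\EE\dotp{B(t,\tilde Z)}\psi=\EE\tr\mathsf J=-\alpha d/t-\beta\EE\norm{\Phi(\tilde Y)}_\HS^2$. Using \eqref{tweedie}, we get
\[
S_1=\EE\tr\mathsf J-\delta^2\,\EE\Big\langle\Big(\mathsf J+\frac{N+5}tI\Big)\mathsf A\psi,\psi\Big\rangle-\EE\dotp r{\psi_v}.
\]
The first component of $\mathsf J\mathsf A\psi$ is $-\psi_x+2\psi_v$, and $\mathsf J$ is bounded. Since $\mathsf A\preceq3I$, for $t\ge6(N+5)$ we have
\[
-\Big\langle\Big(\mathsf J+\frac{N+5}tI\Big)\mathsf A\psi,\psi\Big\rangle\ge\norm{\psi_x}^2-C\norm{\psi_v}\norm\psi-\tfrac12\norm\psi^2\ge-C\norm{\psi_v}^2 .
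\]
This is the purpose of the off-diagonal blocks of $\mathsf A$. Also $|\EE\dotp r{\psi_v}|\le C\delta^2(1+\EE\norm{\psi_v}^2)$. Therefore
\begin{equation}\label{S1}
S_1\ge-\frac{\alpha d}t-\beta\EE\norm{\Phi(Y)}_\HS^2-C\delta-C\delta^2\EE\norm{\psi_v}^2 .
\end{equation}

\emph{Step 3: the diffusion.} Let $\vartheta$ be the second component of $\mathsf C^{-1}\zeta$, and let $\phi=\EE(\sigma(t,Y)^\star\vartheta\mid\tilde Z)\in\K$. Apply Lemma~\ref{replica} to $U=\mathsf C^{-1/2}Z$ and to each $g_j=\mathsf C^{-1/2}G_j(t,Z)$. Two conditionally independent copies satisfy $Z-Z'=\zeta'-\zeta$. Hence
\[
\sum_j\norm{g_j-g_j'}^2\le C\delta^{-2}l^2\norm{Z-Z'}^2\le Cl^2\norm{\xi-\xi'}^2 .
\]
Both $\xi$ and $\xi'$ are standard Gaussian, so summing over $j$ gives
\begin{equation}\label{S2}
S_2\ge\tfrac12\EE\norm\phi^2-Cl^2 .
\end{equation}
By \eqref{tweedie}, $\EE(\vartheta\mid\tilde Z)=-\psi_v$. Since $\sigma$ is Lipschitz, $\norm{\phi+\sigma(t,\tilde Y)^\star\psi_v}\le C\,\EE(\norm\xi^2\mid\tilde Z)$. The non-degeneracy in \eqref{HS}, which is used only here, then gives
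\[
t^{-N}\EE\norm{\psi_v}^2\le2\EE\norm\phi^2+C .
\]
As $\delta^2t^N=\delta t^{-5}$, we can combine \eqref{S1} and \eqref{S2} to obtain, for $t$ larger than some $t_1\le C$,
\begin{equation}\label{Sprime}
S'\ge\frac{1-\delta}2\EE\norm\phi^2-\beta\EE\norm{\Phi(Y)}_\HS^2-C\Big(\frac1t+l^2\Big).
\end{equation}

\emph{Step 4: a test function adapted to the implicit damping.} Define
\[
w(x,v)=\int_0^1\Phi(x+s\beta v)^\star v\,ds\in\K .
\]
By Jensen's inequality,
\begin{equation}\label{chord}
\beta\norm{w(x,v)}^2\le\beta\int_0^1\dotp{\nabla^2f(x+s\beta v)v}v\,ds=P(x,v).
\end{equation}
The map $w$ is locally Lipschitz, and
\[
\norm{w(x,v')-w(x,v)-\Phi(x+\beta v)^\star(v'-v)}\le\tfrac12M\beta(\norm v+\norm{v'})\norm{v'-v}.
\]
If $\Phi$ is exact, then $w=(\Psi(x+\beta v)-\Psi(x))/\beta$, whose derivative in $v$ is exactly $\Phi(x+\beta v)^\star$. In both cases,
\[
\norm{\partial_vw(x,v)-\Phi(x+\beta v)^\star}_\HS\le C\omega\norm v\qquad\text{almost everywhere.}
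\]
Gaussian integration by parts in $\zeta$ gives
\[
\Xi:=\EE\dotp\phi{w(\tilde Z)}=\EE\dotp\vartheta{\sigma(t,Y)w(\tilde Z)}=\EE\tr\big(\sigma(t,Y)\partial_vw(\tilde Z)\big).
\]
Consequently,
\[
\big|\Xi-\EE\dotp{\sigma(t,Y)}{\Phi(Y)}_\HS\big|\le C\omega\sigma_\infty\EE\norm V+C\delta .
\]
Since $\EE\norm V^2\le Ct$, we also have $|\Xi|\le Ct$ and $\EE P(\tilde Z)\le\EE P(Z)+C\delta t$. Young's inequality and \eqref{chord} yield
\[
\frac{\varrho^2}{4\beta}\EE\norm\phi^2\ge\varrho\,\Xi-\beta\EE\norm{w(\tilde Z)}^2\ge\varrho\,\Xi-\EE P(\tilde Z).
\]
Multiply \eqref{Sprime} by $\varrho^2/(2\beta)$, and use these bounds together with $\delta t\le t^{-4}$:
\[
\frac{\varrho^2}{2\beta}S'\ge\varrho\,\EE\dotp\sigma\Phi_\HS-\frac{\varrho^2}2\EE\norm\Phi_\HS^2-\EE P(Z)-C\Big(\frac{\varrho^2}t+\varrho^2l^2+\omega\varrho\,\sigma_\infty\EE\norm V+t^{-4}\Big).
\]
Here $\sigma$ and $\Phi$ are evaluated at $Y$. The first three terms on the right add up to $Q-\Delta^2/2$, which proves \eqref{eqclausius}. \qed

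\begin{thebibliography}{99}\small
\bibitem{MFAO} R. Maulen-Soto, J. Fadili, H. Attouch, P. Ochs. An SDE perspective on stochastic inertial gradient dynamics with time-dependent viscosity and Hessian-driven damping. arXiv:2407.04562.
\bibitem{SBC} W. Su, S. Boyd, E. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{ALP} C. D. Alecsa, S. C. L\'aszl\'o, T. Pin\c{t}a. An extension of the second order dynamical system that models Nesterov's convex gradient method. \emph{Appl. Math. Optim.} 84, 2021.
\bibitem{MFAO2} R. Maulen-Soto, J. Fadili, H. Attouch, P. Ochs. Stochastic inertial dynamics via time scaling and averaging. arXiv:2403.16775.
\bibitem{FB} N. Flammarion, F. Bach. From averaging to acceleration, there is only a step-size. \emph{COLT}, 2015.
\bibitem{DDPR} M. Dambrine, C. Dossal, B. Puig, A. Rondepierre. Stochastic differential equations for modeling first order optimization methods. \emph{SIAM J. Optim.} 34, 2024.
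\bibitem{BS} R. I. Bo\c{t}, C. Schindler. Long-time analysis of stochastic heavy ball dynamics for convex optimization and monotone equations. arXiv:2510.02951.
\bibitem{AFK} H. Attouch, J. Fadili, V. Kungurtsev. The stochastic Ravine accelerated gradient method with general extrapolation coefficients. arXiv:2403.04860.
\bibitem{Lan} G. Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.} 133, 2012.
\bibitem{GSW} K. Gupta, J. W. Siegel, S. Wojtowytsch. Nesterov acceleration despite very noisy gradients. arXiv:2302.05515.
\bibitem{WS} B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. arXiv:2106.02720.
\bibitem{IJLL} S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.
\bibitem{ACPR} H. Attouch, Z. Chbani, J. Peypouquet, P. Redont. Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. \emph{Math. Program.} 168, 2018.
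\bibitem{DFB} A. Dieuleveut, N. Flammarion, F. Bach. Harder, better, faster, stronger convergence rates for least-squares regression. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{VF} A. Varre, N. Flammarion. Accelerated SGD for non-strongly-convex least squares. \emph{COLT}, 2022.
\bibitem{BM} F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NIPS}, 2013.
\bibitem{FGKS} R. Frostig, R. Ge, S. M. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. \emph{COLT}, 2015.
\bibitem{CFG} T. Chen, E. Fox, C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. \emph{ICML}, 2014.
\bibitem{SZLS} X. Shang, Z. Zhu, B. Leimkuhler, A. Storkey. Covariance-controlled adaptive Langevin thermostat for large-scale Bayesian sampling. \emph{NIPS}, 2015.
\bibitem{Bal} A. Balsubramani. Exact information accounting for SGD methods. arXiv:2610.00446.
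\bibitem{Crooks} G. E. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. \emph{Phys. Rev. E} 60, 1999.
\bibitem{Seifert} U. Seifert. Stochastic thermodynamics, fluctuation theorems and molecular machines. \emph{Rep. Prog. Phys.} 75, 2012.
\bibitem{Villani} C. Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.} 202, 2009.
\bibitem{Sht} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23, 1987.
\bibitem{SV} D. W. Stroock, S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{AFM} Y. F. Atchad\'e, G. Fort, E. Moulines. On perturbed proximal gradient algorithms. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{Bach} F. Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4, 2010.
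\end{thebibliography}

\end{document}
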